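# Measurement Bias Meets Picard's Theorem: The Limits of Making Fairness Criteria Robust

Claude

*Autonomous unpublished manuscript*

## Abstract

Liao and Naghizadeh showed that threshold rules trained on mismeasured scores generally violate Demographic Parity (DP) and both True and False Positive Rate Parity (TPR, FPR). We ask how much of this failure an arbitrary decision rule can avoid. One group's scores are offset by an unknown bounded amount, and the rule must be fair to within $\delta$ for every offset. Diluting a threshold with a lottery does this, but leaves informedness (true minus false positive rate) of order $\delta$. We prove that, for *any* two score densities whose means differ by more than twice the width of the offset range, at least one of the three criteria allows informedness $\delta^{O(1/\log\log(1/\delta))}$. The three criteria play the role of the three values in Picard's theorem. We also show that the result is nearly best possible: each criterion can be the only one that survives, the exponent has the right order, and the offset range is optimal up to a factor of two. For Gaussian scores the survivor is DP, and we find its rate with the exact leading constant in the exponent.

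## 1 Introduction

Lenders and employers increasingly constrain their algorithms with group fairness criteria, which equalize a statistic such as the selection rate across groups. These constraints are imposed on training data. If that data misrecords one group, a rule can pass the test in training and fail it in use.

Liao and Naghizadeh (2023) compared criteria by their robustness to such errors. For each of their two labeling biases, two of DP, TPR and FPR continue to hold. For feature measurement errors their answer is negative: the trained thresholds generally violate all three (their Proposition 2). This leaves open whether the fault lies with the criteria or with the rules used to meet them.

*This paper finds the limits of robustness to additive measurement error over all decision rules.* Additive error is the example with which Liao and Naghizadeh motivate their measurement model.

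**Overview of findings and contributions.** The disadvantaged group's scores are offset by an unknown $\epsilon\in[-E,E]$. The mean scores of its qualified and unqualified members differ by $\Delta$. We study the largest informedness that is compatible with a worst-case fairness violation of $\delta$.

*(1) One of the three criteria always survives.* If $E<\Delta/4$, one of DP, TPR and FPR allows informedness $\delta^{o(1)}$ (Proposition 1). Thus the violation can be made smaller than any fixed power of the informedness. No smoothness or shape assumption is needed.

*(2) In the Gaussian model, DP survives and the others fail.* No rule has informedness above $\delta^{1-o(1)}$ under TPR, FPR or Equalized Odds (EO). For DP we prove matching upper and lower bounds, with a phase transition at $E=\Delta/2$ (Proposition 2).

*(3) The general guarantee cannot be improved much.* Each of the three criteria can be the sole survivor, even under a monotone likelihood ratio. In these examples, monotone rules achieve only $O(\delta)$. The order of the exponent in (1) is also optimal (Proposition 3).

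**Related work.** The closest work is Liao and Naghizadeh (2023), which extends the measurement model of Liu et al. (2018). Both describe how optimal thresholds react to the error. Chen et al. (2022) bound the violation of a given policy under bounded distribution shift, and Mandal et al. (2020) train classifiers that stay fair under reweighting. Blum and Stangl (2020) and Sharma and Deshpande (2024) study when a fairness constraint undoes label bias and under-representation.

Blum et al. (2024) and Agarwal et al. (2025) show that randomization helps under malicious noise. The former also rank criteria by worst-case accuracy loss, with DP first. Asiaee and Aryan (2026) show that shifts in qualification rates preserve EO but not DP. Under additive error we find that no ranking of DP, TPR and FPR holds across instances, yet the three cannot fail together. We know of no earlier result of this kind. Appendix B credits the mathematical ideas we use.

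## 2 Problem Setting

We use the population model of Liao and Naghizadeh, without the restriction to thresholds.

**The agents.** Groups $a$ and $b$ have population shares $n_a,n_b>0$. Each agent has a real score and a qualification state $y\in\{0,1\}$. Group $b$ has qualification rate $\alpha\in(0,1)$. Its *recorded* scores have densities $f^0$ and $f^1$ with finite means, and
$$\Delta:=\int x\,\big(f^1(x)-f^0(x)\big)\,dx>0 .$$
An instance is *MLR* if the densities are positive and continuously differentiable and $f^1/f^0$ is strictly increasing. This is the setting of Liao and Naghizadeh's Assumption 1. We assume it only where stated.

**Dataset biases.** Group $a$ is recorded correctly. An agent of group $b$ with recorded score $x$ has true score $x+\epsilon$. The firm knows only that the common offset $\epsilon$ lies in $I=[-E,E]$, where $E>0$. One-sided underestimation reduces to this case by recentering. The firm trains on recorded scores and decides on true scores.

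**The firm.** A *rule* for group $b$ is a measurable function $h:\mathbb R\to[0,1]$ giving the probability of acceptance. Put
$$p_t=(1-t)f^0+tf^1,\qquad \mathcal C_t(h,\epsilon)=\int h(x+\epsilon)\,p_t(x)\,dx .$$
The values $t=0,\alpha,1$ give the false positive rate, the selection rate and the true positive rate. We use them to index FPR, DP and TPR, respectively.

The firm can set the corresponding rate of group $a$ to any level $c\in[0,1]$. We therefore call $h$ *$\delta$-robust for $t$* if, for some $c$,
$$|\mathcal C_t(h,\epsilon)-c|\le\delta\qquad\text{for all }\epsilon\in I .$$
The *informedness* of $h$ is $J(h,\epsilon)=\mathcal C_1(h,\epsilon)-\mathcal C_0(h,\epsilon)$. The *frontier* of criterion $t$ is
$$J^*_t(\delta)=\sup\Big\{\min_{\epsilon\in I}J(h,\epsilon)\ :\ h\text{ is $\delta$-robust for }t\Big\}.$$

Upper bounds on the frontier apply to every learning algorithm, even with unlimited data. The recorded data is consistent with every $\epsilon\in I$, and a randomized output can be replaced by its average rule. EO (Hardt, Price, and Srebro 2016) requires both TPR and FPR, so its frontier is at most $\min(J_0^*,J_1^*)$.

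## 3 Analytical Results

We first relate the frontier to the firm's payoff. The firm gains $u_+>0$ from each qualified agent it accepts and loses $u_->0$ from each unqualified one. It can always be exactly fair by running a lottery on group $b$, that is, by taking $h\equiv c$. Let $V(c)$ be its best utility with such a lottery and with group $a$ held at level $c$. Proofs are collected in Appendix C.

**Lemma 1 (The frontier measures utility).** *Suppose $V$ is maximized at some $c^*\in(0,1)$. Let $U^*(\delta)$ be the best worst-case utility among policies that violate criterion $t$ by at most $\delta$ for every $\epsilon\in I$. There are constants $k_1,k_2>0$ such that*
$$k_1J_t^*(\delta)-O(\delta)\ \le\ U^*(\delta)-V(c^*)\ \le\ k_2J_t^*(\delta)+O(\delta).$$

Throughout, $\delta\to0$, constants may depend on the instance, and
$$L=\log(1/\delta),\qquad \ell=L/\log L .$$
Note that $e^{-C\ell}=\delta^{C/\log\log(1/\delta)}$. We call criterion $t$

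- *resilient* if $J_t^*(\delta)\ge e^{-C\ell}$ for some $C$ and all small $\delta$;
- *fragile* if $J_t^*(\delta)\le\delta e^{C\ell}$ for some $C$ and all small $\delta$.

In an MLR instance, following a threshold with probability $\delta$ and a lottery otherwise gives informedness $\Theta(\delta)$. A fragile criterion permits almost nothing better.

### 3.1 A Guarantee for All Score Distributions

**Proposition 1.** *Assume $E<\Delta/4$.*

*(i) There is a constant $C$ such that, for all small $\delta$,*
$$\max\{J^*_0(\delta),\,J^*_\alpha(\delta),\,J^*_1(\delta)\}\ \ge\ \delta^{\,C/\log\log(1/\delta)} .$$

*(ii) If the moment generating functions of $f^0$ and $f^1$ are finite everywhere (for example, if scores are bounded), then one fixed criterion among DP, TPR and FPR is resilient.*

The idea is as follows. Let $P_t(s)=\int e^{sx}p_t(x)\,dx$. If $P_t(s_0)=0$, then adding a wave $\operatorname{Re}e^{s_0x}$ to a rule leaves $\mathcal C_t$ unchanged at every offset. For TPR, DP and FPR, such zeros arise where $P_1/P_0$ takes the values $0$, $1-1/\alpha$ and $\infty$. Picard's theorem says that a nonconstant meromorphic function cannot omit three values.

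This outline faces three obstacles. The waves are unbounded. A fast wave does not stay informative across all of $I$. Finally, $P_t$ need not exist off the imaginary axis. The proof handles all three through duality. If every criterion failed, the certificates of failure would converge to a meromorphic function, and we show that no such function exists.

### 3.2 Location Families and Gaussian Scores

When qualification simply shifts the score distribution, we can name the survivor.

**Proposition 2.** *Let $f^y(x)=\varphi(x-y\Delta)$ for a density $\varphi$.*

*(i) If $E<\Delta/2$, then DP is resilient. If $E\ge\Delta/2$, then $J_t^*(\delta)\le2\delta$ for all three criteria.*

*Suppose further that $\varphi$ is the $\mathcal N(0,\sigma^2)$ density and $E<\Delta/2$.*

*(ii) TPR and FPR, and hence EO, are fragile.*

*(iii) If $\alpha\neq1/2$, then*
$$J^*_\alpha(\delta)=\exp\left(-(2+o(1))\,\frac{\sigma}{\Delta}\,\Big|\log\frac{1-\alpha}{\alpha}\Big|\,\sqrt{\frac{\log(1/\delta)}{\log\log(1/\delta)}}\right).$$

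*(iv) If $\alpha=1/2$, the rule $h(x)=\sin^2(\pi x/2\Delta)$ satisfies DP exactly at every offset. Its informedness is $e^{-\pi^2\sigma^2/2\Delta^2}\cos(\pi\epsilon/\Delta)$, which is positive on $I$.*

The leading term in (iii) does not involve $E$. It stays the same as the uncertainty grows, until the offset range is as wide as the gap $\Delta$. At that point the frontier drops to order $\delta$.

### 3.3 Limits of the Guarantee

**Proposition 3.**

*(i) For each of DP, TPR and FPR, there is an MLR instance with $E<\Delta/4$ in which that criterion is resilient, while the other two and EO are fragile.*

*(ii) In each of these instances, a nondecreasing rule that is $\delta$-robust for the resilient criterion has worst-case informedness $O(\delta)$.*

*(iii) There is an instance with $E<\Delta/4$ in which, for all three criteria and all small $\delta$,*
$$J_t^*(\delta)\le\delta^{\,1/(2\log\log(1/\delta))}.$$

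So Proposition 1 cannot promise a particular criterion, or two criteria, or an exponent of smaller order. By Proposition 2(i), its constant $1/4$ cannot be raised above $1/2$. Part (ii) covers every mixture of thresholds and lotteries, which explains why an analysis of thresholds does not detect resilience.

## 4 A Numerical Example

In the synthetic population of Liao and Naghizadeh, group $b$ has Gaussian scores with means 50 and 70, standard deviation 10, and $\alpha=0.3$. Allow a common offset of up to 5 points. In standard units, $\Delta=2$ and $E=1/2$. Put $\lambda=\frac12\log\frac73$ and $\omega=\pi/2$, and consider the truncated wave
$$h(x)=\tfrac12-\tfrac12\,e^{\lambda(x-7)}\cos\big(\omega(x-\lambda)\big)\,\mathbf 1(x\le7).$$
At every offset, this rule violates DP by less than $10^{-6}$ and has informedness above $0.015$. Every nondecreasing rule with the same fairness guarantee has worst-case informedness at most $2.1\times10^{-5}$ (Appendix C.6). The improvement exceeds a factor of 700. Robustness is still costly, since an unconstrained threshold reaches about $0.68$ when the offset is known.

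## 5 Conclusion

Once arbitrary rules are allowed, moderate additive measurement error cannot defeat DP, TPR and FPR together. It can defeat any two of them, and EO with them. Knowing the type of data bias is therefore not enough to choose a robust criterion, because the answer also depends on the score distributions. Appendix A discusses the scope of these results.

# Appendix

## A Discussion, Limitations, and Future Work

**Non-monotone rules.** The rules behind Proposition 3(i) sometimes prefer a lower score to a higher one, and part (ii) shows that they must. We present them as limits on what is possible and do not recommend deploying them. They add to the warning of Dwork et al. (2012) that group parity can coexist with unreasonable treatment of individuals.

**Multi-dimensional features.** Proposition 1 also holds for features in $\mathbb R^d$, when the offset has Euclidean norm at most $E$ and the two means are at distance $\Delta$. It suffices to project onto the line through the means.

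**Limitations.** We work with population distributions and one common offset. The proof of Proposition 1 gives neither an explicit rule nor a value of $C$. Without the moment condition in its part (ii), we have not excluded that the surviving criterion changes with $\delta$. The instance in Proposition 3(iii) is not MLR, so a better universal rate may hold under that assumption. The best constant in the condition $E<\Delta/4$ lies in $[1/4,1/2]$ and remains open.

## B Additional Related Work

A $0$-robust rule is a *similar test* with a location nuisance parameter. Complex analysis has a long history in the study of such tests (Linnik 1968). When the offset ranges over all of $\mathbb R$, Wiener's Tauberian theorem ties their existence to real zeros of the characteristic function (see Mattner 1992). Proposition 2(iv) is an instance of that classical fact.

Pairing linear programming duality with bounds on analytic functions follows work on population recovery (Moitra and Saks 2013; Polyanskiy, Suresh, and Wu 2017). Lemma 3 is a standard type of extrapolation estimate (compare Batenkov, Demanet, and Mhaskar 2019). Step 1 of Lemma 5 is the classical Blaschke factor argument. The weighted polynomial bound in Appendix C.4 follows Mhaskar and Saff (1984).

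## C Proofs

### C.1 Proof of Lemma 1

Since $\mathcal C_1=\mathcal C_t+(1-t)J$ and $\mathcal C_0=\mathcal C_t-tJ$, the utility from group $b$ is
$$\alpha u_+\mathcal C_1-(1-\alpha)u_-\mathcal C_0=\kappa\,\mathcal C_t+wJ,$$
where $\kappa=\alpha u_+-(1-\alpha)u_-$ and $w=(1-t)\alpha u_++t(1-\alpha)u_->0$.

Evaluate a feasible policy with level $c$ at the offset that minimizes $J$. Its utility is at most $V(c)+n_b(wJ_t^*(\delta)+|\kappa|\delta)$, which gives the upper bound.

Conversely, let $h$ be $\delta$-robust at level $c$, and put $m=\min(c^*,1-c^*)$. Then $c^*+m(h-c)$ is a rule that is $m\delta$-robust at level $c^*$ and has informedness $mJ(h,\cdot)$. Hence $U^*(\delta)\ge V(c^*)+mn_b(wJ_t^*(\delta)-|\kappa|\delta)$. ∎

### C.2 Preliminaries

We use four classical facts (Boas 1954; Hayman 1964; Ransford 1995).

- **(F1) Bernstein's inequalities.** A polynomial of degree at most $n$ that is bounded by 1 on $[-1,1]$ has modulus at most $(1+2|z|)^n$ at $z\in\mathbb C$. A bounded continuous function $g$ on $\mathbb R$ with Fourier spectrum in $[-1,1]$ extends to an entire function, and $\|g'\|_\infty\le\|g\|_\infty$.
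- **(F2) Two-constants theorem.** For a segment $\Sigma\subset\{|s|<R\}$ there is $\theta\in(0,1)$ such that every entire $F$ satisfies $\max_{|s|\le R}|F|\le(\max_\Sigma|F|)^\theta(\max_{|s|\le2R}|F|)^{1-\theta}$.
- **(F3) Montel's theorem.** Consider a sequence of holomorphic functions on a domain, all omitting the same two complex values. Some subsequence converges locally uniformly, either to a holomorphic function or to $\infty$.
- **(F4) Borel–Nevanlinna and Hadamard theorems.** Suppose a meromorphic function on $\mathbb C$ takes each of three values in $\mathbb C\cup\{\infty\}$ only $O(R)$ times in $|s|\le R$. Then it has order at most 1. If $G$ is meromorphic of order at most 1 and $G(0)=1$, then for some constant $b$,
$$\frac{G'}{G}(s)=b+\sum_{\text{zeros }z}\Big(\frac1{s-z}+\frac1z\Big)-\sum_{\text{poles }z}\Big(\frac1{s-z}+\frac1z\Big).$$

Zeros and poles are counted with multiplicity. We also use a consequence of the maximum principle: entire functions that converge locally uniformly outside a closed discrete set converge locally uniformly on $\mathbb C$.

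Write $q=f^1-f^0$, and let $\|\mu\|$ denote total variation.

**Lemma 2 (Certificates).** *For each $t$ and $\delta>0$ there are a probability measure $\nu$ and a real signed measure $\mu$ on $I$, with $\mu(I)=0$, such that*
$$\tfrac12\|\nu*q-\mu*p_t\|_1+\delta\|\mu\|\le J_t^*(\delta).$$

*Proof.* Put $\eta=J_t^*(\delta)$. Among pairs of continuous functions on $I$, consider the convex sets
$$\mathcal K=\{(J(h,\cdot),\ \mathcal C_t(h,\cdot)-c):h\text{ a rule},\ c\in\mathbb R\},\qquad \mathcal O=\{(g,k):\min g>\eta,\ \max|k|<\delta\}.$$
They are disjoint by the definition of $\eta$, and $\mathcal O$ is open. By the Hahn–Banach and Riesz theorems, some nonzero functional $\Lambda(g,k)=\int g\,d\nu-\int k\,d\mu$ satisfies $\sup_{\mathcal K}\Lambda\le\inf_{\mathcal O}\Lambda$.

Both sides are finite, which forces $\nu\ge0$ and $\mu(I)=0$. The right side then equals $\eta\,\nu(I)-\delta\|\mu\|$. The left side equals
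$$\sup_h\int h\,(\nu*q-\mu*p_t)=\tfrac12\|\nu*q-\mu*p_t\|_1,$$
because $\nu*q-\mu*p_t$ integrates to zero. If $\nu=0$, the inequality gives $\mu=0$, which is excluded. Dividing by $\nu(I)$ finishes the proof. ∎

For such a certificate, put $N(s)=\int e^{s\epsilon}d\nu(\epsilon)$ and $M(s)=\int e^{s\epsilon}d\mu(\epsilon)$. Let $\mathcal T$ be the set of all such transforms $N$ of probability measures on $I$. By weak compactness, $\mathcal T$ is compact under locally uniform convergence. Each $N\in\mathcal T$ satisfies
$$\operatorname{Re}N(s)\ge e^{-E|\operatorname{Re}s|}\cos(E\operatorname{Im}s)>0\qquad\text{when }|\operatorname{Im}s|<\frac{\pi}{2E}.\tag{1}$$

The transforms $P_t$ and $Q=P_1-P_0$ always exist on the imaginary axis. Lemma 2 gives
$$|NQ-MP_t|\le2J_t^*(\delta)\ \text{ on }i\mathbb R,\qquad M(0)=0,\qquad|M^{(k)}(0)|\le E^k/\delta.\tag{2}$$
Fix a segment $\Sigma\subset i\mathbb R$, centered at 0, on which $|P_t|\ge1/2$ for $t=0,\alpha,1$. Put $H_t=Q/P_t$ there. Then
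$$|M-NH_t|\le4J_t^*(\delta)\quad\text{and}\quad|M|\le8\qquad\text{on }\Sigma.\tag{3}$$

**Lemma 3 (Extrapolation).**

*(a) Fix $K,R>0$ and a segment centered at $0$. There is $C$ such that the following holds for small $\delta$. If $F$ is entire, $|F|\le K$ on the segment, and $|F^{(k)}(0)|\le\delta^{-1}K^k\sqrt{k!}$ for all $k$, then $|F|\le e^{C\ell}$ on $|s|\le R$.*

*(b) Let $\delta_j\to0$ and $\ell_j=\ell(\delta_j)$. Suppose entire functions $F_j$ are $O(e^{-j\ell_j})$ on $\Sigma$ and at most $e^{O(\ell_j)}$ in modulus on each fixed disc. Then $F_j\to0$ locally uniformly.*

*Proof.* (a) Take $n=\lceil3\ell\rceil$, so that $\log\sqrt{n!}=(3/2+o(1))L$. Enlarge $R$ so that the disc contains the segment. On the disc, $F$ differs from its Taylor polynomial of degree $n$ by at most
$$\delta^{-1}\sum_{k>n}\frac{(KR)^k}{\sqrt{k!}}\le1 .$$
The polynomial is therefore at most $K+1$ on the segment. By (F1) it is $e^{O(n)}$ on the disc.

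(b) By (F2), on a fixed disc $|F_j|\le e^{(O(1)-\theta j)\ell_j}$, which tends to 0. ∎

By (2) and (3), part (a) applies to every certificate transform $M$.

**Lemma 4 (Poles give resilience).** *Suppose $BH_t=A$ on $\Sigma$, where $A$ and $B\not\equiv0$ are entire. If $t$ is not resilient, then $NA/B$ is entire for some $N\in\mathcal T$. In particular, $t$ is resilient if $A/B$ has a pole with $|\operatorname{Im}s|<\pi/(2E)$.*

*Proof.* Choose $\delta_j\to0$ with $J_t^*(\delta_j)\le e^{-j\ell_j}$, and take certificates $(N_j,M_j)$. By (3) and Lemma 3, $N_jA-M_jB\to0$ locally uniformly. Along a subsequence, $N_j\to N\in\mathcal T$. Then $M_j\to NA/B$ away from the zeros of $B$. Hence $M_j$ converges on all of $\mathbb C$, and $NA/B$ is entire. The last claim follows from (1). ∎

The next lemma takes the place of Picard's theorem. The three values may now be attained, but only at zeros of functions in $\mathcal T$.

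**Lemma 5 (Three values).** *Let $H$ be meromorphic on $\mathbb C$ and real on $\mathbb R$, with $H(0)=0$ and $H'(0)=\Delta>0$. Suppose that for each $t\in\{0,\alpha,1\}$ there is $N_t\in\mathcal T$ such that $N_tH/(1+tH)$ is entire. Then $\Delta\le4E$.*

*Proof.* *Step 1: the zeros of a transform.* A function $N\in\mathcal T$ has no real zeros. Since $N(0)=1$ and $|N(s)|\le e^{E|s|}$, Jensen's formula shows that it has $O(R)$ zeros in $|s|\le R$. We claim that
$$\sum_{N(z)=0}\Big|\operatorname{Re}\frac1{s-z}\Big|\le E\qquad\text{for all real }s.\tag{4}$$
Because $N(s+\cdot)/N(s)\in\mathcal T$, it suffices to treat $s=0$. Given finitely many zeros $z_i$ with $\operatorname{Re}z_i>0$, put
$$G(s)=e^{-Es}N(s)\prod_i\frac{1+s/\bar z_i}{1-s/z_i}.$$
This function is holomorphic and bounded on the closed right half-plane, and $|G|\le1$ on its boundary. By the Phragmén–Lindelöf principle, $|G|\le1$ throughout. As $G(0)=1$, we get $\operatorname{Re}G'(0)\le0$, that is,
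$$2\sum_i\operatorname{Re}(1/z_i)\le E-N'(0).$$
The same argument for $N(-s)$ bounds $2\sum|\operatorname{Re}(1/z)|$ over zeros in the left half-plane by $E+N'(0)$. Adding the two bounds proves (4).

*Step 2: behavior at infinity.* Let $Z$ be any sub-multiset of the zeros of $N$, and put $S(s)=\sum_{z\in Z}\operatorname{Re}\frac1{s-z}$ for real $s$. We claim that
$$|S|\le E,\qquad\limsup_{s\to+\infty}S(s)\ge0,\qquad\liminf_{s\to-\infty}S(s)\le0.\tag{5}$$
The first bound follows from (4). Let $b_z=\operatorname{Re}(1/z)$, so that $\sum|b_z|\le E$ and $|1-s/z|\ge|1-sb_z|$. For $u\ge0$,
$$\int_0^u\log|1-v|\,dv=(u-1)\log|1-u|-u\ge-2\min(u^2,u).$$
Bound (4) allows us to exchange sums and integrals. Terms with $b_z\le0$ are nonnegative, so
$$\frac1{T^2}\int_0^T\!\!\int_0^sS(v)\,dv\,ds=\frac1{T^2}\sum_{z\in Z}\int_0^T\log|1-s/z|\,ds\ \ge\ -2\sum_{z\in Z}\min\big(|b_z|,1/T\big).$$
The right side tends to 0 as $T\to\infty$, by dominated convergence. This would be impossible if $S$ were eventually below a negative constant, which proves the second claim. The third follows by reflection.

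*Step 3: factorization.* Let $Z_0$ be the poles of $H$, and let $Z_t$ be the zeros of $1+tH$ for $t=\alpha,1$. Each $Z_t$ is the multiset of poles of $H/(1+tH)$, so it is contained in the zeros of $N_t$. Let $S_t$ be the corresponding sum from Step 2.

The function $H$ takes each of the values $\infty$, $-1/\alpha$ and $-1$ only $O(R)$ times in $|s|\le R$. Apply (F4) to $1+tH$ and take real parts. We obtain real constants $\tau_t$ such that, on $\mathbb R$,
$$\big(\log(1+tH)\big)'=\tau_t+S_t-S_0,\qquad t=\alpha,1 .$$
The logarithms exist because $1+tH$ has no real zeros or poles and equals 1 at the origin.

*Step 4: comparison.* Let $k=(\log(1+H))'$ and $w=\alpha(1+H)/(1+\alpha H)$. Then $(\log(1+\alpha H))'=wk$, and so
$$k=\tau_1+S_1-S_0,\qquad wk=\tau_\alpha+S_\alpha-S_0,\qquad(1-w)k=\tau_1-\tau_\alpha+S_1-S_\alpha .$$
Suppose $\Delta>4E$. Since $k(0)=\Delta$, we have $\tau_1>2E$. Hence $k$ is bounded, and $k\ge\tau_1-2E>0$. It follows that $1+H$ tends to $0$ at $-\infty$ and to $\infty$ at $+\infty$. Thus $w$ tends to $0$ and $1$, respectively. By (5),
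$$\tau_\alpha=\lim_{s\to-\infty}(S_0-S_\alpha)\le E,\qquad\tau_1-\tau_\alpha=\lim_{s\to+\infty}(S_\alpha-S_1)\le E .$$
Therefore $\tau_1\le2E$, a contradiction. ∎

### C.3 Proof of Proposition 1

*Part (i).* Suppose the claim is false. Then there are $\delta_j\to0$ with $J_t^*(\delta_j)\le e^{-j\ell_j}$ for all three $t$. Take certificates $(N_{t,j},M_{t,j})$. For $t=\alpha,1$, define
$$F_{t,j}=M_{t,j}\,(N_{0,j}+tM_{0,j})-M_{0,j}N_{t,j}.$$
Since $P_t=P_0+tQ$, we have $H_t(1+tH_0)=H_0$ on $\Sigma$. So (3) gives $F_{t,j}=O(e^{-j\ell_j})$ there. By Lemma 3, $F_{t,j}\to0$ locally uniformly on $\mathbb C$. Pass to a subsequence along which $N_{t,j}\to N_t\in\mathcal T$ for all three $t$.

Let $\Omega$ be the plane with the zeros of $N_0N_\alpha N_1$ removed. It is connected and contains 0. Let $D\ni0$ be a domain with compact closure in $\Omega$. For large $j$, the ratio $M_{0,j}/N_{0,j}$ is holomorphic on $D$. At any point where it equals $-1/t$, we would have
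$$F_{t,j}=N_{0,j}N_{t,j}/t .$$
On $D$ the left side tends uniformly to zero, while the right side stays away from zero. So for large $j$ the ratio omits both $-1/\alpha$ and $-1$ on $D$. It also vanishes at 0, so no subsequence tends to $\infty$. By (F3) and a diagonal argument, a subsequence converges locally uniformly on $\Omega$.

Along this subsequence, $M_{0,j}$ converges on $\Omega$, and hence on $\mathbb C$, to an entire function $M_0$. The limit $N_0+tM_0$ equals 1 at the origin, so its zeros are discrete. Away from them, $F_{t,j}\to0$ implies that $M_{t,j}$ converges. Thus $M_{t,j}$ also converges on $\mathbb C$, to an entire $M_t$ with
$$M_t(N_0+tM_0)=M_0N_t .$$

Put $H=M_0/N_0$. This function is meromorphic and real on $\mathbb R$, and $N_tH/(1+tH)=M_t$ is entire for all three $t$. By (3), $H=Q/P_0$ on $\Sigma$ near 0. The means are finite, so $Q(i\xi)=i\Delta\xi+o(\xi)$. Hence $H(0)=0$ and $H'(0)=\Delta$. Lemma 5 gives $\Delta\le4E$, contrary to the assumption.

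*Part (ii).* Now $Q$ and the $P_t$ are entire, and $H=Q/P_0$ satisfies $H/(1+tH)=Q/P_t$. If no criterion were resilient, Lemma 4 would supply the three transforms required by Lemma 5. Again $\Delta\le4E$ would follow. ∎

### C.4 Proof of Proposition 2

We use a *reflection* symmetry. Replace $f^y(x)$ by $f^{1-y}(-x)$, $\alpha$ by $1-\alpha$, $h(x)$ by $1-h(-x)$, and $\epsilon$ by $-\epsilon$. This exchanges TPR and FPR. It preserves DP, $\Delta$, informedness, the MLR property and monotonicity of rules.

In a location family, $\mathcal C_1(h,\epsilon)=\mathcal C_0(h,\epsilon+\Delta)$. Put
$$A(s)=e^{\Delta s}-1,\quad B(s)=1-\alpha+\alpha e^{\Delta s},\quad\lambda=\frac1\Delta\log\frac{1-\alpha}{\alpha},\quad\omega=\frac\pi\Delta,\quad s_0=\lambda+i\omega .$$
Then $BH_\alpha=A$ on $\Sigma$, $B(s_0)=0$, and $A(s_0)=-1/\alpha$.

*Part (i).* If $E<\Delta/2$, then $\omega<\pi/(2E)$ and Lemma 4 applies. If $E\ge\Delta/2$, both $\pm\Delta/2$ lie in $I$. Any $\delta$-robust rule then satisfies
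$$2\delta\ge\mathcal C_t(h,\tfrac\Delta2)-\mathcal C_t(h,-\tfrac\Delta2)=(1-t)J(h,-\tfrac\Delta2)+tJ(h,\tfrac\Delta2)\ge\min_{\epsilon\in I}J(h,\epsilon).$$

For the remaining parts, rescale so that $\sigma=1$.

*Part (ii).* Let $h$ be $\delta$-robust for $t$ at level $c\in[0,1]$, and put
$$g(z)=\int(h(x)-c)\,p_t(x-z)\,dx .$$
This function is entire and equals $\mathcal C_t(h,z)-c$ for real $z$. It satisfies $|g(z)|\le e^{(\operatorname{Im}z)^2/2}$. Also $|g^{(k)}(0)|\le\|\varphi^{(k)}\|_1\le\sqrt{k!}$, by Cauchy–Schwarz applied to the Hermite polynomials. Lemma 3(a), applied to $g/\delta$, gives
$$|g|\le\delta e^{O(\ell)}\quad\text{on every fixed disc, uniformly in }h.\tag{6}$$
For $t=0$ we have $J(h,0)=g(\Delta)-g(0)$. For $t=1$ we have $J(h,0)=g(0)-g(-\Delta)$. Both criteria are therefore fragile.

*Part (iii), upper bound.* By reflection and translation, assume $\alpha<1/2$, so that $\lambda>0$. The claim is that $J_\alpha^*(\delta)=e^{-(2+o(1))\lambda\sqrt\ell}$.

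Take $g$ as above with $t=\alpha$, and put $G(z)=e^{z^2/4}g(z)$. Then $|G(z)|\le e^{|z|^2/4}$. By (6), $\log|G|\le-(1-o(1))L$ on the unit circle. Let $R=2\sqrt\ell$. Then $\log|G|\le\ell$ on $|z|=R$, and $L/\log R=(2+o(1))\ell$. For real $x=\beta R\in[1,R]$, Hadamard's three-circles theorem gives
$$\log|g(x)|=\log|G(x)|-\beta^2\ell\le\ell\,\big[1-\beta^2-(2-o(1))\log(1/\beta)\big].$$
The $o(1)$ term depends on neither $\beta$ nor $h$.

Fix $\beta_0\in(0,1)$. For small $\delta$, the bracket is increasing on $(0,\beta_0]$. At $\beta_0$ it tends to $1-\beta_0^2+\log\beta_0^2<0$. Using (6) on $[0,1]$, we conclude that $|g|\le e^{-b\ell}$ on $[0,\beta_0R]$, for some $b>0$. On the rest of the real line, $|g|\le1$.

Let $v=\mathcal C_0(h,\cdot)-c$. This function is bounded, and $g(x)=(1-\alpha)\,[v(x)+e^{-\lambda\Delta}v(x+\Delta)]$. Telescoping gives
$$v(0)=\frac1{1-\alpha}\sum_{k\ge0}(-1)^ke^{-\lambda k\Delta}g(k\Delta)=O\big(e^{-b\ell}+e^{-\lambda\beta_0R}\big).$$
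Hence $J(h,0)=(g(0)-v(0))/\alpha=O(e^{-2\beta_0\lambda\sqrt\ell})$. Letting $\beta_0\to1$ proves the upper bound.

*Part (iii), lower bound.* Let $\eta=J_\alpha^*(\delta)$, take a certificate, and put $F(z)=(NA-MB)(iz)$. By (2),
$$|F(x)|\,e^{-x^2/2}\le2\eta\qquad\text{for real }x.$$
At $z_0=-is_0=\omega-i\lambda$, inequality (1) gives
$$|F(z_0)|=|N(s_0)|/\alpha\ge c_0:=e^{-\lambda E}\cos(\omega E)/\alpha>0 .$$
Moreover, $F$ is the Fourier transform of a measure with total variation at most $3/\delta$, supported in $[-K,K]$, where $K=E+\Delta$.

Fix $\kappa>0$, and put $n=\lceil(2+\kappa)\ell\rceil$ and $r=\sqrt{2n}$. Let $T$ be the Taylor polynomial of $F$ of degree $n$. For small $\delta$ and $|z|\le r$,
$$|F(z)-T(z)|\le\frac3\delta\,e^{Kr}\frac{(Kr)^n}{n!}=\exp\Big(L-\frac n2\log n+O(n)\Big)\le\delta^{\kappa/4}.$$
So $|T(x)|e^{-x^2/2}\le m:=2\eta+\delta^{\kappa/4}$ on $[-r,r]$.

Let $w(z)=\sqrt{z^2-r^2}$ on $\mathbb C\setminus[-r,r]$, with $w(z)\sim z$ at infinity. The function
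$$\Psi(z)=T(z)\,\exp\Big(\frac{zw(z)-z^2}{2}\Big)\Big(\frac r{z+w(z)}\Big)^n$$
is holomorphic there and bounded at infinity. On the cut, $w$ is imaginary and $|x+w|=r$, so the boundary modulus of $\Psi$ is $|T(x)|e^{-x^2/2}$. The maximum principle gives $|\Psi(z_0)|\le m$.

As $r\to\infty$, we have $w(z_0)=-ir+O(1/r)$. Therefore
$$\operatorname{Re}\frac{z_0w(z_0)}2=-\frac{\lambda r}2+o(1),\qquad n\log\frac{|z_0+w(z_0)|}r=\frac{\lambda r}2+O(1).$$
It follows that $|T(z_0)|\le Cme^{\lambda r}$, and so
$$c_0\le\delta^{\kappa/4}+C\,(2\eta+\delta^{\kappa/4})\,e^{\lambda r}.$$
Since $\delta^{\kappa/4}e^{\lambda r}\to0$, we obtain $\eta\ge c'e^{-\lambda r}$ for some $c'>0$. Finally, $r=(\sqrt{4+2\kappa}+o(1))\sqrt\ell$. Letting $\kappa\to0$ proves the lower bound.

*Part (iv).* Here $h(x)=(1-\cos\omega x)/2$, so $h(x)+h(x+\Delta)=1$ and $\mathcal C_{1/2}\equiv1/2$. Also $\mathcal C_0(h,\epsilon)=(1-e^{-\omega^2/2}\cos\omega\epsilon)/2$, which gives the stated informedness. ∎

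### C.5 Proof of Proposition 3

*Part (i).* For DP, take a Gaussian instance with $E<\Delta/4$ and apply Proposition 2.

For TPR, let $\psi(x)=e^{-x}/(1+e^{-x})^2$ be the logistic density. Set
$$\alpha=\tfrac13,\qquad E=\tfrac16,\qquad f^0(x)=\psi(x),\qquad f^1(x)=3\psi(x-\tfrac13)-2\psi(x).$$
The ratio $\psi(x-\frac13)/\psi(x)$ increases strictly from $e^{-1/3}>2/3$ to $e^{1/3}$. So $f^1$ is a positive density and the instance is MLR. Also $\Delta=1>4E$.

Since $p_\alpha(x)=\psi(x-2E)$, we have $\mathcal C_\alpha(h,-E)=\mathcal C_0(h,E)$. Together with $\alpha J=\mathcal C_\alpha-\mathcal C_0$, this gives
$$\alpha J(h,-E)=\mathcal C_0(h,E)-\mathcal C_0(h,-E),\qquad\alpha J(h,E)=\mathcal C_\alpha(h,E)-\mathcal C_\alpha(h,-E).$$
Hence $J_0^*(\delta)\le6\delta$ and $J_\alpha^*(\delta)\le6\delta$. Proposition 1(i) now forces TPR to be resilient.

Reflecting this instance gives the example for FPR. In all three examples TPR or FPR is fragile, and therefore so is EO.

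*Part (ii).* Let $F_t$ be the distribution function of $p_t$. A nondecreasing rule can be written almost everywhere as $h(x)=h(-\infty)+\int\mathbf 1(x\ge\theta)\,dh(\theta)$, with $dh\ge0$. Thus
$$J(h,0)=\int(F_0-F_1)\,dh,\qquad\mathcal C_t(h,E)-\mathcal C_t(h,-E)=\int\big[F_t(\theta+E)-F_t(\theta-E)\big]\,dh(\theta).$$
If $h$ is $\delta$-robust for $t$, it follows that
$$J(h,0)\le2\delta\,\sup_\theta\frac{F_0(\theta)-F_1(\theta)}{F_t(\theta+E)-F_t(\theta-E)}.\tag{7}$$
The ratio is continuous, so it suffices to bound it in the tails.

In the logistic instance, both densities lie between positive multiples of $e^{-|x|}$, and the ratio is bounded. The same holds after reflection.

In the Gaussian instance, take $t=\alpha$ and $\theta\ge\Delta+E$. The numerator is at most $1-F_1(\theta)=O(\varphi(\theta-\Delta))$, and the denominator is at least $\alpha E\varphi(\theta-\Delta)$. For $\theta\le-E$, the corresponding bounds are $O(\varphi(\theta))$ and $(1-\alpha)E\varphi(\theta)$.

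*Part (iii).* Take the location family with $\Delta=1$ and $\varphi(x)\propto(\sin(x/4)/x)^4$, with any $\alpha$ and any $E<1/4$. This density has a finite mean, and its Fourier transform is supported in $[-1,1]$.

Let $h$ be $\delta$-robust for $t$ at level $c\in[0,1]$. Put $v=\mathcal C_0(h,\cdot)-c$ and $g=\mathcal C_t(h,\cdot)-c$. Both are bounded by 1 and have spectrum in $[-1,1]$. By (F1), differentiation $\partial$ has norm at most 1 on the space of bounded functions with such spectrum, and $e^{\partial}$ is translation by 1. Hence
$$g=(1-t+te^\partial)v,\qquad J(h,\cdot)=(e^\partial-1)v .$$
The function $(e^s-1)/(1-t+te^s)=\sum_ka_ks^k$ is holomorphic for $|s|<\pi$, so $a_k=O(3^{-k})$. Multiplying absolutely convergent power series in $\partial$ gives
$$J(h,0)=\sum_ka_k\,g^{(k)}(0).$$

We have two bounds on the derivatives. By (F1), $|g^{(k)}(0)|\le1$. By Lemma 3(a) applied to $g/\delta$, and Cauchy's estimate on the unit circle, $|g^{(k)}(0)|\le k!\,\delta e^{O(\ell)}$. Use the second bound for $k\le\ell/2$, where $k!\le\ell^{\ell/2}\le\delta^{-1/2}$, and the first for larger $k$. For small $\delta$,
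$$J(h,0)\le\delta^{1/2}e^{O(\ell)}+O(3^{-\ell/2})\le e^{-\ell/2}.\qquad∎$$

### C.6 Calculations for Section 4

Without the cutoff at $x=7$, the Gaussian moment generating function gives $\mathcal C_\alpha\equiv1/2$ and
$$J(h,\epsilon)=\frac1{2\alpha}\,e^{(\lambda^2-\omega^2)/2+\lambda(\epsilon-7)}\cos\omega\epsilon .$$
On $I$ this is smallest at $\epsilon=-1/2$, where it exceeds $0.0156$.

The cutoff changes $\mathcal C_y$ by at most $\varphi(d_y)/(2(d_y-\lambda))$, where $d_1=4.5$ and $d_0=6.5$. These amounts are below $2\times10^{-6}$ and $10^{-10}$, respectively. So the DP violation is below $10^{-6}$, and the informedness stays above $0.015$.

For nondecreasing rules, put $u=\theta-1$ in (7). The numerator is
$$\varphi(u)\int_{-1}^1e^{-v^2/2}\cosh(uv)\,dv\le2\varphi(u)\cosh u .$$
Both mixture weights are at least $0.3$. By convexity of $\cosh$, the denominator is at least
$$0.6\,\varphi(u)\int_{1/2}^{3/2}e^{-v^2/2}\cosh(uv)\,dv\ge0.6\,e^{-9/8}\varphi(u)\cosh u .$$
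The ratio is below $10.5$, so $J(h,0)\le21\delta$.
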